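\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\tb}{\bar\theta}
\newcommand{\bb}{\bar\beta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tn}[1]{\|#1\|_{\star}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Far}{Far}
\DeclareMathOperator{\tr}{tr}

\title{Necessary and Sufficient Conditions for Novel Word Detection\\ in Adversarially Corrupted Corpora}
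\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Ishwar, Rohban and Saligrama showed that the novel words of a separable topic model can be detected from an unlimited supply of clean documents exactly when the normalized topic correlation matrix is simplicial. We extend this characterization to a finite corpus in which an adversary has rewritten a fraction of the documents. For each correlation matrix, singular or not, we define an explicit weighted simplicial margin. When the margin is large, a polynomial-time algorithm finds all novel words and groups them by topic. When it is small, and the moments of the prior satisfy an interiority condition, no algorithm can. For a bounded number of topics of non-negligible weight, the two conditions match up to logarithmic factors at every document length. For bounded document length and error probability inversely polynomial in the vocabulary size, they match up to constants. In particular, the tolerable fraction of corrupted documents is linear in the simplicial constant and grows with the document length $N$ as $N^2$, then $N$, then $\sqrt N$, until it saturates at a second explicit constant of the correlation matrix.
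\end{abstract}

\section{Introduction}

Topic models such as Latent Dirichlet Allocation \cite{lda} explain a corpus through a small number of distributions over words. There are $M$ independent documents, a vocabulary of $W$ words, and a column-stochastic $W\times K$ topic matrix $\beta$, with $K\ge2$. A document is produced by drawing topic proportions $\theta$ from a prior and then drawing a sequence of $N\ge2$ words independently from $\beta\theta$.

We use the following notation. Let $a=\E\theta$, let $\tb=\diag(a)^{-1}\theta$, and put
\[
R'=\E\,\tb\tb^\top,\qquad \Sigma=R'-\one\one^\top .
\]
Thus $R'$ is the normalized correlation matrix, $R'a=\one$ and $\Sigma a=0$. Fix a number $B\ge1/\min_ka_k$, so that $K\le B$, $\|\tb\|_1\le B$ and $\|R'\|\le B^2$. Word $w$ has probability $p_w=\sum_k\beta_{wk}a_k$. Its posterior over topics is the row vector $\bb_w$ with entries $\bb_{wk}=\beta_{wk}a_k/p_w$. Unmarked vector norms are Euclidean, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\|u\|_R^2=u^\top R'u$.

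A word is \emph{novel} if exactly one topic uses it, and $\beta$ is \emph{separable} if every topic has a novel word \cite{donoho,agm}. We need this property with its parameters named.

\begin{condition}[Quantitative separability]\label{cond:sep}
For given $0<\eta\le\eta_*\le1$ and $0<\sigma<1$: every word has $p_w\ge\eta$; every topic has a novel word with $p_w\ge\eta_*$; and every non-novel word has $\max_k\bb_{wk}\le1-\sigma$.
\end{condition}

Once unused words are deleted, every separable model satisfies this for some parameters. We write $\cM$ for the class of pairs (topic matrix, prior) that satisfy Condition~\ref{cond:sep} and have given $W$, $a$ and $R'$. To \emph{detect} the novel words is to output all of them, partitioned by topic.

Ding, Ishwar, Rohban and Saligrama \cite{source} showed that consistent detection is possible if and only if $R'$ is \emph{simplicial}: each row lies at distance at least some $\gamma>0$ from the convex hull of the other rows. Their algorithm is developed further in \cite{aistats,journal}. Other guarantees for detection use stronger conditions on $R'$ \cite{practical,ddp,bing}; see Table~\ref{tab}. Minimax rates are known for estimating $\beta$ under rank conditions \cite{bing,kewang}, and recently for Dirichlet admixtures with nearly colliding topics \cite{nguyenho}. All of these results take every document to follow the model. Robustness results for separable matrix factorization \cite{agkm,gillisluce} allow small perturbations of the points whose convex hull is sought, or a few outlying points. Those points correspond to words, whereas corrupted documents affect all the points at once.

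\begin{table}[t]
\centering\small
\caption{Guarantees for novel word detection. The third column shows the leading dependence on $W$, $\eta$, $\eta_*$ and the solid angle $q_\wedge$ of \cite{source,journal}, for fixed $N$ and $B$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Condition on $R'$ & Documents & Corruption & Necessity result\\
\hline
\cite{practical} & Full rank & Polynomial & No & None\\
\cite{ddp} & Full rank, diag.\ dominant & $\eta^{-8}$ & No & None\\
\cite{bing} & Full rank, diag.\ dominant & Polynomial & No & For estimating $\beta$\\
\cite{source} & Simplicial & $W^2\eta^{-4}q_\wedge^{-2}$ & No & $\gamma>0$\\
\cite{journal} & Simplicial & Polynomial & No & $\gamma>0$\\
This paper & Simplicial & $(\eta\eta_*)^{-1}$ & Yes & Joint in $M,N,\epsilon,R'$\\
\hline
\end{tabular}
\end{table}

Real corpora contain spam and planted text. We therefore allow an adversary who knows the model and sees the corpus to replace up to $\epsilon M$ documents by arbitrary sequences of $N$ words, where $0\le\epsilon\le1$. The adversary does not see the algorithm's coin tosses. Two questions follow.
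\begin{enumerate}
\item[(a)] For a given $R'$, which triples $(M,N,\epsilon)$ permit detection?
\item[(b)] Can one polynomial-time algorithm cover this range without knowing $R'$?
\end{enumerate}

Section~\ref{sec:cond} answers (a) in terms of a single number $\Psi$. This is again the squared distance from a row of $R'$ to the hull of the others, but measured with weights that depend on $(M,N,\epsilon)$. For fixed $N$, the setting of \cite{source}, the answer reduces to
\[
M\ \gtrsim\ \frac{\log(W/\delta)}{\sigma^2\gamma^2\eta\eta_*}
\qquad\text{and}\qquad
\epsilon\ \lesssim\ \sigma\gamma\,\eta\eta_* ,
\]
where $\delta$ is the error probability. For long documents the answer involves the spectrum of $\Sigma$. Section~\ref{sec:alg} answers (b) affirmatively. To our knowledge, this is the first necessary and sufficient condition for novel word detection that allows corrupted documents.

\section{Robust Simplicial Condition}\label{sec:cond}

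Let $\cV$ be the set of vectors $e_k-c$, where $k$ is a topic and $c$ is a probability vector with $c_k=0$. Each $v\in\cV$ has $\one^\top v=0$, $\|v\|\le\sqrt2$ and $R'v=\Sigma v$. The simplicial constant of \cite{source} is $\gamma=\min_{v\in\cV}\|\Sigma v\|$. The document length enters through
\[
\lambda=N\eta,\qquad\lambda_*=N\eta_*,\qquad
\Lambda=\min\{\lambda,\sqrt\lambda\}\,\min\{1,\lambda_*\}.
\]

\begin{definition}[Robust simplicial margin]
For $n\ge1$ and $\ell\ge1$, put $\eb=\epsilon+1/n$ and
\begin{align}
A(v)&=\frac1{\sigma^2n\lambda\lambda_*}+\eb\,\|v\|_\Sigma^2+\frac{\ell^4\eb^{\,2}}{\sigma^2\Lambda^2},\label{eq:A}\\
\Psi(n,\ell)&=\min_{v\in\cV}\ (\Sigma v)^\top\Big(A(v)I+\frac{\Sigma}{\sigma^2n\lambda}\Big)^{-1}(\Sigma v).\label{eq:Psi}
\end{align}
\end{definition}

Here $n$ will be the number of documents divided by a logarithm, and $\ell$ records a logarithmic loss in the algorithm. Note that $\Psi>0$ exactly when $\gamma>0$, and that $\ell^{-4}\Psi(n,1)\le\Psi(n,\ell)\le\Psi(n,1)$. Throughout, $0<\delta\le1/100$ and $M\ge\log(W/\delta)$.

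Necessity needs some room to vary the prior while keeping its first two moments.

\begin{condition}[Interior moments]\label{cond:int}
For a given $\kappa\in(0,1]$, some prior with moments $(a,R')$ has $\min_k\tb_k\ge\kappa$ almost surely.
\end{condition}

This restricts only the moments. For example, a Dirichlet prior with mean $a$ and total concentration $c$ satisfies it with $\kappa=1-(1+c)^{-1/2}$, because it has the same first two moments as $\kappa a+(1-\kappa)e_Z$ with $Z\sim a$. Section~\ref{sec:disc} shows that the condition cannot be omitted.

\begin{theorem}[The margin is necessary]\label{thm:nec}
There is an absolute constant $C$ with the following property. Assume Condition~\ref{cond:int}, and let $W\ge K+3$, $\eta\le1/(2W)$, $\eta_*\le1/(8B)$ and $\sigma\le\kappa/(4B)$. Put $n=M/\log(1/\delta)$. If
\[
\Psi(n,1)\le(\kappa/B)^C,
\]
then every algorithm fails to detect the novel words with probability greater than $\delta$, for some model in $\cM$ and some adversary. This holds even if the algorithm is told the prior.
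\end{theorem}

As in \cite[Lemma 1]{source}, the proof exchanges the rows of a novel and a non-novel word. When $\gamma>0$ the two resulting models are distinguishable. The work is to choose a prior with the prescribed moments that makes them close, and to split their difference into a part hidden by sampling noise and a part that the adversary can erase. Until the end of the proof, $\lesssim$ hides a fixed power of $B/\kappa$. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and recall that $H^2/2\le\TV\le H$.

\paragraph{The two topic matrices.}
Let $v=e_k-c$ attain the minimum in \eqref{eq:Psi}. For $j\le K$, word $j$ is novel for topic $j$ and has probability $\eta_*$. Words $K+1$ and $K+2$, the \emph{test words}, have probability $\eta$ and posteriors $e_k$ and $e_k-\sigma v$. These words use at most $B(\eta_*+2\eta)\le3/8$ of each column of $\beta$. Spread the rest of each column evenly over the remaining \emph{filler} words. A filler $w$ has $p_w\ge5/(8W)\ge\eta$ and $1-\bb_{wj}\ge\frac58(1-a_j)\ge\sigma$ for every $j$. So Condition~\ref{cond:sep} holds. The second matrix exchanges the test words, and hence has a different set of novel words. The fillers have identical rows, so we may merge them into one symbol.

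Call a prior \emph{admissible} if it has moments $(a,R')$ and $\min_j\tb_j\ge\kappa/2$ almost surely. For such a prior and $\|u\|\le\sqrt2$, set
\[
b=(e_k-\sigma v/2)^\top\tb,\qquad D_u=\tfrac\sigma2\,u^\top(\tb-\one).
\]
Since $\|\tb-\one\|\le\sqrt2B$, we have $|D_u|\le\kappa/4$. Also $\kappa/2\le b\le B$. Let $P_u$ be the law of a document whose word probabilities, given $\tb$, are $\eta_*\tb_j$ for $j\le K$, $\eta(b+D_u)$ and $\eta(b-D_u)$ for the test words, and the remainder for the filler. The two topic matrices produce $P_v$ and $P_{-v}$.

\begin{lemma}\label{lem:smooth}
Fix an admissible prior and vectors $u,u'$ of norm at most $\sqrt2$. With $\Delta=D_u-D_{u'}$,
\[
H^2(P_u,P_{u'})\lesssim\lambda\min\{1,\lambda_*\}\,\E\Delta^2,
\qquad \TV(P_u,P_{u'})\lesssim\Lambda\,\E|\Delta|.
\]
\end{lemma}

\begin{proof}
The \emph{pattern} of a document is what remains when the two test words are identified. Given $\tb$, it has the same law under $P_u$ and $P_{u'}$. Given also a pattern with $N_1$ test positions, those positions are independent Bernoulli variables with parameter $(b+D_u)/(2b)$ or $(b+D_{u'})/(2b)$. These two product laws have $H^2\lesssim N_1\Delta^2$, and so $\TV\lesssim\sqrt{N_1}|\Delta|$. By joint convexity, the documents with pattern in a set $\mathcal A$ contribute
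\begin{equation}\label{eq:pattern}
\lesssim\E[\Delta^2N_1 1_{\mathcal A}]\ \text{ to }H^2,
\qquad \lesssim\E[|\Delta|\sqrt{N_1}\,1_{\mathcal A}]\ \text{ to }\TV.
\end{equation}
We have $\E[N_1\mid\tb]\le2B\lambda$, hence $\E[\sqrt{N_1}\mid\tb]\lesssim\min\{\lambda,\sqrt\lambda\}$. Taking all patterns proves the lemma when $\lambda_*\ge1/(6B)$.

Suppose $\lambda_*<1/(6B)$, so that $\Lambda=\lambda\lambda_*$. The conditional probability $g$ of a non-filler word satisfies $Ng\le3B\lambda_*\le1/2$. Let $\mathcal A$ be the patterns with at least two non-fillers. Then $\E[N_11_{\mathcal A}\mid\tb]\le2B\lambda\cdot Ng\lesssim\lambda\lambda_*$, so \eqref{eq:pattern} suffices for them. Documents with no test word contribute nothing.

There remain $2N$ documents with one test word and $N-1$ fillers. Each has probability at least $\eta\kappa/8$ under either law. Because $\E\Delta=0$, its two probabilities differ by
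\[
\eta\,\big|\E[\Delta((1-g)^{N-1}-1)]\big|\le3B\eta\lambda_*\E|\Delta|.
\]
Together these documents contribute $\lesssim\lambda\lambda_*^2\E\Delta^2$ to $H^2$ and $\lesssim\lambda\lambda_*\E|\Delta|$ to $\TV$.
\end{proof}

The next lemma changes the distribution of $\tb$ along one direction without changing $(a,R')$. Put $h_0=\kappa^2/(400B)$.

\begin{lemma}\label{lem:prior}
Let $\Sigma u\ne0$ and $h=\Sigma u/\|u\|_\Sigma$. Suppose $\|h\|\le h_0$ and $16\|h\|^2/\kappa^2\le q\le1$. Then there is an admissible prior with
\[
\tb=\zeta+hS,\qquad u^\top(\tb-\one)=\|u\|_\Sigma\,S,
\]
where $S$ is independent of $\zeta$, equals each of $\pm q^{-1/2}$ with probability $q/2$, and is zero otherwise.
\end{lemma}

\begin{proof}
Take $\tb^0$ from Condition~\ref{cond:int}. Let $S_0=u^\top(\tb^0-\one)/\|u\|_\Sigma$ and $\zeta_0=\tb^0-\one-hS_0$. Then $S_0$ has variance one, and $\zeta_0$ has mean zero and covariance $\Sigma-hh^\top$. The event $E=\{\|h\||S_0|\le\kappa/8\}$ has $\Pr(E^c)\le64\|h\|^2/\kappa^2$. Therefore
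\[
r^2:=\E[\|\zeta_0\|^21_{E^c}]\le4B^2\Pr(E^c)+2\|h\|^2\le(17B\|h\|/\kappa)^2 .
\]
Let $z=\E[\zeta_01_E]=-\E[\zeta_01_{E^c}]$ and $G=\E[\zeta_0\zeta_0^\top1_{E^c}]+zz^\top$. Then $\|z\|\le r$ and $\tr G\le2r^2$. Independently choose a unit eigenvector of $G$ with probability proportional to its eigenvalue, and multiply it by $\sqrt{\tr G}$ and a random sign. The result $\omega$ (zero if $G=0$) has mean zero and covariance $G$.

The vector $\zeta=\one+\zeta_01_E-z+\omega$ has mean $\one$ and covariance $\Sigma-hh^\top$. Its coordinates are at least $7\kappa/8-(1+\sqrt2)r\ge3\kappa/4$. As $\|hS\|\le\kappa/4$, the vector $\tb=\zeta+hS$ has coordinates at least $\kappa/2$, mean $\one$ and covariance $\Sigma$. Since $\Sigma a=0$, we have $a^\top\tb=1$ almost surely, so this defines a prior. Finally, $(\Sigma-hh^\top)u=0$ gives $u^\top(\zeta-\one)=0$ almost surely, and $u^\top h=\|u\|_\Sigma$.
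\end{proof}

\begin{lemma}\label{lem:second}
In Lemma~\ref{lem:prior}, take $q=1/2$, and suppose also that $\|u\|\le\sqrt2$ and $\lambda_*\|h\|^2\le h_0^2$. Then $H^2(P_u,P_{-u})\lesssim\sigma^2\lambda\lambda_*\|\Sigma u\|^2$.
\end{lemma}

\begin{proof}
We use the standard second-moment expansion for mixtures \cite{ingster}. By convexity it suffices to condition on $\zeta$. Let $\pi$ be the word distribution when $S=0$, and write $\|d\|_\pi^2=\sum_wd_w^2/\pi_w$. Under $P_{\pm u}$ the word distribution is $\pi+Sd_\pm$, for vectors $d_\pm$ whose entries sum to zero. These entries are $\eta_*h_j$ on the first $K$ words. In absolute value they are at most $2\eta\|h\|$ on the test words and at most $(\sqrt K+2)\eta_*\|h\|$ on the filler. The vectors $d_+$ and $d_-$ differ only on the test words, by $\pm\eta\sigma\|u\|_\Sigma$. Hence
\[
\varrho^2:=\max_\pm\|d_\pm\|_\pi^2\le\frac{20\eta_*\|h\|^2}\kappa\le\frac1N,
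\qquad \|d_+-d_-\|_\pi^2\le\frac{4\eta\sigma^2\|u\|_\Sigma^2}\kappa .
\]
Let $\Pi_\pm$ be the two conditional document laws, and $\Pi_0=\pi^{\otimes N}$. Since $\Pr(S=0)=1/2$, we have $\Pi_\pm\ge\Pi_0/2$. Expand the likelihood ratios $\E_S\prod_{i\le N}(1+Sd_\pm(w_i)/\pi(w_i))$ over subsets of positions. Distinct subsets give orthogonal terms under $\Pi_0$, and $\E S=0$. So
\[
H^2(\Pi_+,\Pi_-)\le\sum\frac{(\Pi_+-\Pi_-)^2}{\Pi_0}
=\sum_{j=2}^N\binom Nj(\E S^j)^2\,\|d_+^{\otimes j}-d_-^{\otimes j}\|_{\pi^{\otimes j}}^2 .
\]
Here $(\E S^j)^2\le2^j$, and by telescoping the last norm is at most $j\varrho^{j-1}\|d_+-d_-\|_\pi$. As $N\varrho^2\le1$, the sum is $\lesssim N^2\varrho^2\|d_+-d_-\|_\pi^2$. Finally use $\|h\|\|u\|_\Sigma=\|\Sigma u\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Write $\psi=\Psi(n,1)$ and $A=A(v)$. We first find an admissible prior and document laws $Q_+,Q_-$ such that
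\begin{equation}\label{eq:split}
H^2(P_{\pm v},Q_\pm)\lesssim\psi/n,\qquad \TV(Q_+,Q_-)\lesssim\sqrt\psi\,\eb .
\end{equation}
Let $\mu_i$ be the eigenvalues of $\Sigma$, let $v_i$ be the coordinates of $v$ in an orthonormal eigenbasis, and put $\mu_*=\sigma^2n\lambda A$. Then
\begin{equation}\label{eq:spec}
\frac\psi n=\sigma^2\lambda\sum_i\frac{\mu_i^2v_i^2}{\mu_*+\mu_i}.
\end{equation}
We distinguish cases by the largest term of \eqref{eq:A}. In each case $u$ is a spectral projection of $v$, and $h=\Sigma u/\|u\|_\Sigma$. If $\Sigma u=0$, then $P_u=P_{-u}$ under any admissible prior, and the steps involving $h$ are not needed.

\emph{The first term is largest.} Then $\mu_*\le3/\lambda_*$. Let $u$ be the projection of $v$ onto the eigenvalues at most $\mu_\circ=h_0^2\min\{1,1/\lambda_*\}$. For $\mu_i>\mu_\circ$ we have $\mu_i/(\mu_*+\mu_i)\ge h_0^2\min\{1,\lambda_*\}/4$. For $\mu_i\le\mu_\circ$ we have $\mu_*+\mu_i\le4/\lambda_*$. So \eqref{eq:spec} gives
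\[
\sigma^2\lambda\min\{1,\lambda_*\}\|v-u\|_\Sigma^2+\sigma^2\lambda\lambda_*\|\Sigma u\|^2\lesssim\psi/n .
\]
Since $\|h\|^2\le\mu_\circ$, we can use the prior of Lemma~\ref{lem:second}. Lemmas~\ref{lem:smooth} and \ref{lem:second}, applied along $P_v,P_u,P_{-u},P_{-v}$, give $H^2(P_v,P_{-v})\lesssim\psi/n$. Take $Q_+=Q_-=P_v$.

In the other two cases, let $u$ be the projection onto the eigenvalues at most $\mu_*$. By \eqref{eq:spec},
\begin{equation}\label{eq:lowhigh}
\sigma^2\lambda\|v-u\|_\Sigma^2\le2\psi/n,\qquad\|\Sigma u\|^2\le2A\psi .
\end{equation}
By Lemma~\ref{lem:smooth}, the choice $Q_\pm=P_{\pm u}$ satisfies the first half of \eqref{eq:split} under every admissible prior. We use this choice unless stated otherwise.

\emph{The second term is largest.} If $\|u\|_\Sigma^2\le\|v\|_\Sigma^2/2$, then $\sigma^2\lambda\|v\|_\Sigma^2\le4\psi/n$, and $Q_+=Q_-=P_0$ works by Lemma~\ref{lem:smooth}. Otherwise \eqref{eq:lowhigh} and $A\le3\eb\|v\|_\Sigma^2$ give $\|h\|^2\le12\eb\psi$. This is at most $h_0^2$ for large $C$, since $\eb\le2$. Apply Lemma~\ref{lem:prior} with $q=16\|h\|^2/\kappa^2$. The laws $P_{\pm u}$ agree conditionally on $S=0$, so $\TV(P_u,P_{-u})\le q\lesssim\psi\eb$.

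\emph{The third term is largest.} Now \eqref{eq:lowhigh} gives $\sigma\Lambda\|\Sigma u\|\le\sqrt{6\psi}\,\eb$. By Lemma~\ref{lem:smooth}, it suffices to arrange $\E|u^\top(\tb-\one)|\lesssim\|\Sigma u\|$. If $\|h\|>h_0$, this holds under any admissible prior, because $\|u\|_\Sigma\le\|\Sigma u\|/h_0$. Otherwise Lemma~\ref{lem:prior} with $q=16\|h\|^2/\kappa^2$ gives $\E|u^\top(\tb-\one)|=\sqrt q\,\|u\|_\Sigma=4\|\Sigma u\|/\kappa$.

This proves \eqref{eq:split}. For $C$ large enough, its two left sides are at most $1/(100n)$ and $\eb/100$. We now let the adversary erase the total variation part, a standard device in robust statistics; see \cite{cgr}.

If $\epsilon\le1/n$, the adversary does nothing and we put $\widetilde P=P_v$. Then $H^2(Q_+,Q_-)\le0.04/n$, so $H^2(\widetilde P,P_{-v})\le0.16/n$.

If $\epsilon>1/n$, take the random map on documents given by a maximal coupling of $Q_+$ with $Q_-$. Let $\widetilde P$ be the image of $P_v$ under it. Data processing and the triangle inequality give $H^2(\widetilde P,P_{-v})\le0.04/n$. For $0\le f\le1$, Minkowski's inequality gives $\sqrt{\E_Pf}\le\sqrt{\E_Qf}+H(P,Q)$. Hence the map changes a document drawn from $P_v$ with probability at most $2\TV(Q_+,Q_-)+2H^2(P_v,Q_+)\le\epsilon/8$. Under the first model, the adversary applies the map independently to all documents, unless that would change more than $\epsilon M$ of them. By the Chernoff bound, this exception has probability at most $(e/8)^{\epsilon M}\le e^{-M/n}=\delta$. Under the second model, the adversary does nothing.

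By Le Cam's inequality \cite[Chapter 2]{tsybakov}, the two error probabilities of any test between $P^{\otimes M}$ and $Q^{\otimes M}$ sum to at least $\frac12(1-H^2(P,Q)/2)^{2M}$. So the failure probabilities of any algorithm under our two models sum to at least
\[
\tfrac12(1-0.08/n)^{2M}-\delta\ \ge\ \tfrac12\sqrt\delta-\delta\ \ge\ 4\delta .\qedhere
\]
\end{proof}

The converse needs neither Condition~\ref{cond:int} nor the restrictions on $W,\eta,\eta_*,\sigma$.

\begin{theorem}[The margin is sufficient]\label{thm:suf}
There is an absolute constant $C$ with the following property. Put $n=M/\log(W/\delta)$ and $\ell=\min\{N,\log(8W/\eb^{\,2})\}$. If
\[
\Psi(n,\ell)\ge B^C,
\]
then, for every model in $\cM$ and every adversary, Algorithm~\ref{alg} detects the novel words with probability at least $1-\delta$. The algorithm runs in polynomial time. It is given $B,\eta,\eta_*,\epsilon,\delta$, but not $K$, $\sigma$ or $R'$.
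\end{theorem}

The proof is in Section~\ref{sec:alg}. For $\epsilon=0$, we have $\Psi\to\infty$ as $n\to\infty$ exactly when $\gamma>0$, which recovers the criterion of \cite{source}. We end this section with two regimes in which the margin takes a simpler form. For $\gamma>0$ define
\[
\gamma_\infty=\min_{v\in\cV}\frac{\|\Sigma v\|^2}{v^\top\Sigma v}\ \ge\ \frac\gamma{\sqrt2}.
\]

\begin{proposition}\label{prop}
Let $\gamma>0$. For the necessity claims, assume the hypotheses of Theorem~\ref{thm:nec} on the moments and on $W,\eta,\eta_*,\sigma$.

(i) \emph{Bounded document length.} Up to factors depending only on $B,\kappa,N$, the conditions
\[
M\ge\frac{\log(W/\delta)}{\sigma^2\gamma^2\eta\eta_*}\qquad\text{and}\qquad\epsilon\le\sigma\gamma\,\eta\eta_*
\]
are together sufficient for detection with error probability $\delta$. Each is necessary when $\delta\le1/W$.

(ii) \emph{Breakdown point.} Fix any $N$ and $\epsilon>0$, and let $\ell=\min\{N,\log(8W/\epsilon^2)\}$. For an absolute constant $C'$, consistent detection as $M\to\infty$ is
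\begin{align*}
\text{possible if}\quad&\epsilon\le B^{-C'}\min\{\sigma\gamma\Lambda/\ell^2,\ \gamma_\infty\},\\
\text{impossible if}\quad&\epsilon\ge(B/\kappa)^{C'}\min\{\sigma\gamma\Lambda,\ \gamma_\infty\},
\end{align*}
where consistency means that the worst-case error probability over $\cM$ tends to zero.
\end{proposition}

\begin{proof}
(i) Let $\lesssim$ hide factors depending on $B,\kappa,N$. Then $\ell\lesssim1$, both $\Lambda$ and $\lambda\lambda_*$ are of order $\eta\eta_*$, and $\|\Sigma\|/(\sigma^2n\lambda)$ is dominated by the first term of \eqref{eq:A}. Put $y_1=1/(n\sigma^2\gamma^2\eta\eta_*)$ and $y_2=\eb/(\sigma\gamma\eta\eta_*)$. Since $\eb/\gamma_\infty\lesssim y_2$,
\[
y_1+y_2^2\lesssim1/\Psi\lesssim y_1+y_2+y_2^2 .
\]
The contribution of $1/n$ to $y_2$ is $\sigma\gamma y_1\lesssim y_1$. Now apply the two theorems, noting that $\log(W/\delta)\le2\log(1/\delta)$ when $\delta\le1/W$.

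(ii) As $n\to\infty$, the limit of $1/\Psi(n,\ell)$ lies between the maximum and the sum of $\epsilon/\gamma_\infty$ and $\ell^4\epsilon^2/(\sigma\gamma\Lambda)^2$. Apply Theorem~\ref{thm:suf} with $\delta=1/M$ and Theorem~\ref{thm:nec} with $\delta=1/100$.
\end{proof}

The factor $\Lambda$ equals $N^2\eta\eta_*$ for $N\le1/\eta_*$, then $N\eta$ up to $N=1/\eta$, and $\sqrt{N\eta}$ afterwards. The last regime parallels the error $\epsilon/\sqrt N$ found by Qiao and Valiant \cite{qiao} for learning a single distribution from untrusted batches of size $N$. Here every document has its own distribution, and the gain stops at $\gamma_\infty$.

\section{Filtering Algorithm}\label{sec:alg}

Novel words are the extreme rays among the noiseless word rows. The task is therefore to decide whether a given combination of observed rows is pure noise. We split each document in two, as in \cite{agm,ddp}, and correlate the combination with rows from the second halves.

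For long documents this alone is not enough, since corrupted documents can create or cancel a correlation. We first discard documents that are not close to a bounded linear combination of a small random sample. This step is in the spirit of RANSAC and robust subspace recovery \cite{ransac,hardt}. A corrupted document that survives then obeys the linear relations among the words up to noise. To cancel a real correlation, it must give the combination a large value, and that value is itself evidence that the combination is not noise. The norm below checks both kinds of evidence. The last step is a version of the robust loner test of Arora, Ge, Kannan and Moitra \cite{agkm}, carried out in this norm.

Take $n,\eb,\ell$ as in Theorem~\ref{thm:suf}, and set
\[
\alpha=\frac1{\sqrt{n\lambda}},\qquad
\tau=\frac\alpha{\sqrt{\lambda_*}}+\frac{\ell^2\eb}\Lambda,\qquad
\nu=\frac{10B\ell}{\min\{\lambda,\sqrt\lambda\}},\qquad
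\nu_*=\frac{10B\ell}{\min\{\lambda_*,\sqrt{\lambda_*}\}} .
\]
Let $N_0=\lfloor N/2\rfloor\ge N/3$. Let $X_{wt}$ and $X'_{wt}$ count word $w$ among the first $N_0$ and the next $N_0$ words of document $t$. For a set $\cD$ of documents, write $\langle g,g'\rangle_\cD=M^{-1}\sum_{t\in\cD}g_tg'_t$, with norm $\|\cdot\|_\cD$. The algorithm computes a set $\cD$, a set $F$ of frequent words, and rescaled rows $Y_w,Y'_w$. From these we define, for $g\in\R^\cD$ and a set $J$ of words,
\begin{align}
\tn g&=\max\Bigg\{\frac{\|g\|_\infty}\nu,\ \sup_{0\ne y\in\R^F}\frac{\langle g,z_y\rangle_\cD}{\alpha\|z_y\|_\cD+\tau\|y\|_1}\Bigg\},\qquad z_y=\sum_{j\in F}y_jY'_j,\label{eq:norm}\\
\dist(i,J)&=\min\Big\{\Big\|Y_i-\sum_{j\in J}c_jY_j\Big\|_\star:\ c\ge0,\ \sum_jc_j\le4\Big\}.\notag
\end{align}
The threshold is $\Theta=B^{C_0}$, where $C_0$ is the absolute constant of Lemma~\ref{lem:noise}.

\begin{algorithm}[ht]
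\caption{Novel word detection in a corrupted corpus}\label{alg}
\begin{algorithmic}[1]
\Require $X,X'$ and $B,\eta,\eta_*,\epsilon,\delta$
\Ensure The novel words, partitioned by topic
\State Form $\lfloor M/m_0\rfloor$ disjoint blocks of $m_0=\lceil96(B+1/\lambda)\rceil$ consecutive documents.
\State $\hat p_w\gets$ the median over blocks of the block average of $X_{wt}/N_0$.
\State $Y_{wt}\gets X_{wt}/(N_0\hat p_w)$, \ $Y'_{wt}\gets X'_{wt}/(N_0\hat p_w)$, \ $F\gets\{j:\hat p_j\ge\eta_*/2\}$.
\For{$\lceil6\log(2/\delta)\rceil$ independent rounds}
\State Sample documents $t_1,\dots,t_m$ uniformly with replacement, where $m=\lfloor1/(130\eb)\rfloor$.
\State $\cD\gets$ the documents $t$ for which some $\omega\in\R^m$ with $\|\omega\|_1\le B$ satisfies
\Statex \hspace{4em}$|Y_{wt}-\sum_i\omega_iY_{wt_i}|\le4B\nu$ for all $w$, \ $|Y'_{jt}-\sum_i\omega_iY'_{jt_i}|\le4B\nu_*$ for all $j\in F$.
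\State $\Far(i)\gets\{j:\max\{\dist(i,\{j\}),\dist(j,\{i\})\}>6\Theta\}$ for each word $i$.
\State Declare $i$ novel if $\dist(i,\Far(i))>6\Theta$; its group is the complement of $\Far(i)$.
\EndFor
\State \Return the most frequent answer.
\end{algorithmic}
\end{algorithm}

By duality, the supremum in \eqref{eq:norm} is at most $r$ exactly when some $e\in\R^\cD$ has $\|e\|_\cD\le r\alpha$ and $|\langle g-e,Y'_j\rangle_\cD|\le r\tau$ for all $j\in F$. So each round solves $M$ linear programs and $O(W^2)$ second-order cone programs, all of size polynomial in $M$ and $W$. Additive accuracy $\Theta/2$ in the distances will suffice.

We now prove Theorem~\ref{thm:suf}. In this section $\lesssim$ hides a fixed power of $B$ that does not depend on $C$. For every $v\in\cV$ we have $\Psi\le\|\Sigma v\|^2/A(v)$, $\Psi\le\sigma^2n\lambda\|v\|_\Sigma^2$, and $\|\Sigma v\|^2\le B^2\|v\|_\Sigma^2\le2B^4$. It follows that
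\begin{equation}\label{eq:small}
\eb+\alpha^2+\tau^2\lesssim1/\Psi\le B^{-C}.
\end{equation}
These quantities may therefore be taken smaller than any fixed power of $1/B$. The definitions also give $\nu_*\le\nu$, $\nu\ge\lambda^{-1/2}$, $\nu_*\ge\lambda_*^{-1/2}$, and
\begin{equation}\label{eq:tau}
\alpha\sqrt{\eb}\le\eb\nu,\qquad\eb\nu(1+\nu_*)\lesssim\tau .
\end{equation}

Consider first the corpus before corruption. Let $F_0=\{j:p_j\ge\eta_*/4\}$. For one document, put $\xi_w=X_w/(N_0p_w)-\bb_w\tb$, and define $\xi'_w$ from the second half in the same way. Let $d_i$ be the eigenvalues of $R'$, and let $\phi_i$ be the coordinates of $\tb$ in an orthonormal eigenbasis, so that $\E\phi_i^2=d_i$. Call the document \emph{typical} if
\[
|\phi_i|\le\sqrt{Kd_i/\eb}\ \ (i\le K),\qquad|\xi_w|\le\nu\ \ (w\le W),\qquad|\xi'_j|\le\nu_*\ \ (j\in F_0).
\]
For $x\in\R^K$, let $\chi_x$ be the vector indexed by documents with entries $x^\top\tb_t$.

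\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following hold for every action of the adversary.

(i) $\rho_w:=p_w/\hat p_w\in[1/2,2]$ for all $w$.

(ii) At most $12\eb M$ of the original documents are atypical.

(iii) Let $\cG$ be any set obtained from the typical documents by deleting at most $1301B\eb M$ of them. For all $x,u\in\R^K$, all words $w$ and all $j\in F_0$,
\begin{align}
|\langle\chi_x,\chi_u\rangle_\cG-x^\top R'u|&\lesssim\sqrt{\eb}\,\|x\|_R\|u\|,\label{e1}\\
|\langle\xi_w,\chi_u\rangle_\cG|&\lesssim\alpha\|u\|_R+\tau\|u\|,\label{e2}\\
|\langle\chi_x,\xi'_j\rangle_\cG|&\lesssim\sqrt{\eb}\,\|x\|_R+\tau\|x\|,\label{e3}\\
|\langle\xi_w,\xi'_j\rangle_\cG|+\alpha\|\xi'_j\|_\cG&\lesssim\tau.\label{e4}
\end{align}
\end{lemma}

\begin{proof}
We use repeatedly that $\eb M\ge\log(W/\delta)$.

(i) The variable $X_w/(N_0p_w)$ has mean one and variance at most $B+3/\lambda$. By Chebyshev's inequality, a block average lies outside $[1/2,3/2]$ with probability at most $1/8$. Since $\eb m_0\lesssim\eb+\tau$, there are at least $100\eb M$ blocks by \eqref{eq:small}. By Hoeffding's inequality, more than a quarter of them fail with probability at most $(\delta/W)^3$. The adversary touches at most one percent of the blocks. A union bound over words gives (i) except with probability $\delta/8$.

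(ii) By Markov's inequality, the conditions on the $\phi_i$ fail with probability at most $\eb$. Given $\tb$, Bernstein's inequality bounds the deviation of $X_w$ from its mean by $\sqrt{2N_0p_wB\ell}+\ell$, except with probability $2e^{-\ell}$. If $\ell=N$, this bound always holds. The same is true of $X'_w$. Hence the conditions on $\xi,\xi'$ fail with probability at most $\eb^{\,2}$. The expected number of atypical documents is at most $2\eb M$. The Chernoff bound gives (ii) except with probability $2^{-12\eb M}\le\delta/8$.

(iii) Let $T$ be the indicator of typicality. Suppose a function $Z$ of a document and its topic proportions has $|ZT|\le b$ and $\E[Z^2T]\le\varsigma^2$. Apply Bernstein's inequality to $ZT$, and charge $b/M$ for each deleted document. Except with probability $2(\delta/W)^4$, simultaneously for all allowed $\cG$,
\begin{equation}\label{eq:bern}
\Big|\frac1M\sum_{t\in\cG}Z_t-\E[ZT]\Big|\lesssim\frac\varsigma{\sqrt n}+b\eb .
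\end{equation}
Given $\tb$, the variables $\xi_w$ and $\xi'_j$ are independent and centered, with variances $\lesssim1/\lambda$ and $\lesssim1/\lambda_*$. So, up to powers of $B$, we may use the following values.
\[
\begin{array}{c|ccccc}
Z&\phi_i\phi_{i'}&\xi_w\phi_i&\xi'_j\phi_i&\xi_w\xi'_j&(\xi'_j)^2\\\hline
\varsigma&\sqrt{d_i}&\sqrt{d_i/\lambda}&\sqrt{d_i/\lambda_*}&1/\sqrt{\lambda\lambda_*}&\nu_*/\sqrt{\lambda_*}\\
b&\sqrt{d_i/\eb}&\nu&\nu_*&\nu\nu_*&\nu_*^2
\end{array}
\]
There are at most $5W^2$ such functions, so the total failure probability is below $\delta/8$.

It remains to evaluate $\E[ZT]$. In the first column, Cauchy--Schwarz gives $|\E[ZT]-\E Z|\lesssim\sqrt{d_i\eb}$. In the next three columns $\E[Z\mid\tb]=0$, so only the conditions on $\xi,\xi'$ cause bias. Thus $|\E[ZT]|\le\eb\sqrt{\E Z^2}\lesssim b\eb$. In the last column $\E[ZT]\lesssim1/\lambda_*$, so \eqref{eq:bern} gives $\|\xi'_j\|_\cG^2\lesssim1/\lambda_*+\eb\nu_*^2$.

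Expanding $x$ and $u$ in the eigenbasis and using \eqref{eq:tau} now gives \eqref{e1}, \eqref{e2} and \eqref{e4}. For \eqref{e3} it gives the bound $(n\lambda_*)^{-1/2}\|x\|_R+\tau\|x\|$. The factor $(n\lambda_*)^{-1/2}$ is at most $\sqrt{\eb}$ if $\lambda_*\ge1$, and at most $\tau$ if $\lambda\le\lambda_*<1$.
\end{proof}

Fix a corpus satisfying Lemma~\ref{lem:conc}, together with any corruption of it. Then $F\subseteq F_0$, and $F$ contains a novel word $w_k$ of each topic $k$. Call a document \emph{good} if it is typical and uncorrupted, and \emph{bad} otherwise. At most $13\eb M$ documents are bad.

\begin{lemma}\label{lem:filter}
In each round, with probability at least $0.8$, all sampled documents are good and $\cD$ omits at most $1300B\eb M$ good documents.
\end{lemma}

\begin{proof}
The sample is entirely good with probability at least $1-13\eb m\ge0.9$. Condition on this, and draw one more uniform good document $t$. Among the $m+1$ vectors $\tb$, choose a basis of their span that has maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$; this is a barycentric spanner \cite{awerbuch}. So at most $K$ of the vectors fail to be a combination of the others with coefficients of $\ell_1$ norm at most $B$.

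By exchangeability, $\tb_t$ is such a combination with probability at least $1-K/(m+1)\ge1-130B\eb$. In that case its residuals in line 6 are at most $2(1+B)\nu$ and $2(1+B)\nu_*$, so $t\in\cD$. By Markov's inequality, more than $1300B\eb M$ good documents are omitted with conditional probability at most $0.1$.
\end{proof}

Fix such a round, and let $\cG$ be the good documents in $\cD$. Lemma~\ref{lem:conc}(iii) applies to $\cG$. For a bad $t\in\cD$, take the vector $\omega$ from line 6 and \emph{redefine} $\tb_t=\sum_i\omega_i\tb_{t_i}$. Redefine $\xi_{wt}$ and $\xi'_{jt}$ so that
\begin{equation}\label{eq:repr}
Y_{wt}=\rho_w(\bb_w\tb_t+\xi_{wt}),\qquad Y'_{jt}=\rho_j(\bb_j\tb_t+\xi'_{jt}).
\end{equation}
These identities now hold on all of $\cD$. For every $t\in\cD$, every $w$ and every $j\in F$,
\begin{equation}\label{eq:bounded}
\|\tb_t\|_1\le B^2,\qquad|\xi_{wt}|\le9B\nu,\qquad|\xi'_{jt}|\le9B\nu_* .
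\end{equation}

\begin{lemma}\label{lem:noise}
For an absolute constant $C_0$, every word satisfies $\tn{\rho_w\xi_w}\le B^{C_0}=\Theta$.
\end{lemma}

\begin{proof}
The first term of \eqref{eq:norm} is controlled by \eqref{eq:bounded}. For $y\in\R^F$, put $u=\sum_jy_j\rho_j\bb_j^\top$. Then $\|u\|\le2\|y\|_1$ and $z_y=\chi_u+\sum_jy_j\rho_j\xi'_j$. Moreover $\|z_y\|_\infty\lesssim(1+\nu_*)\|y\|_1$, by \eqref{eq:bounded}.

Taking $x=u$ in \eqref{e1} gives $\big|\|\chi_u\|_\cG-\|u\|_R\big|\lesssim\sqrt{\eb}\|u\|$. The bad documents change the norm of $z_y$ by $\lesssim\sqrt{\eb}(1+\nu_*)\|y\|_1$. With \eqref{e4} and \eqref{eq:tau}, these facts give
\begin{equation}\label{eq:gauge}
\alpha\,\big|\|z_y\|_\cD-\|u\|_R\big|\lesssim\tau\|y\|_1 .
\end{equation}
Next, use \eqref{e2} and \eqref{e4} on the good documents and \eqref{eq:bounded} on the bad ones:
\[
|\langle\xi_w,z_y\rangle_\cD|\lesssim\alpha\|u\|_R+\tau\|y\|_1+\eb\nu(1+\nu_*)\|y\|_1 .
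\]
By \eqref{eq:tau} and \eqref{eq:gauge}, this is $\lesssim\alpha\|z_y\|_\cD+\tau\|y\|_1$.
\end{proof}

\begin{lemma}\label{lem:dist}
(i) If $\bb_i$ lies in the convex hull of $\{\bb_j:j\in J\}$, then $\dist(i,J)\le5\Theta$.

(ii) If $i$ is novel for topic $k$ and $J$ contains no novel word of that topic, then $\dist(i,J)>7\Theta$.
\end{lemma}

\begin{proof}
(i) Multiply the convex weight of each $j$ by $\rho_i/\rho_j\le4$. The terms in $\tb_t$ in \eqref{eq:repr} then cancel, and Lemma~\ref{lem:noise} bounds what remains by $5\Theta$.

(ii) Suppose that feasible weights $c$ give distance at most $7\Theta$. Put $x=\rho_ie_k-\sum_jc_j\rho_j\bb_j^\top$. Then $\|x\|_1\le10$, and Lemma~\ref{lem:noise} gives $\tn{\chi_x}\le12\Theta\lesssim1$.

For any $u\in\R^K$, choose $y$ supported on $w_1,\dots,w_K$ with $y_{w_j}=u_j/\rho_{w_j}$. Then $z_y=\chi_u+\sum_ju_j\xi'_{w_j}$. The second term of \eqref{eq:norm}, together with \eqref{eq:gauge}, gives
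\[
|\langle\chi_x,z_y\rangle_\cD|\lesssim\alpha\|u\|_R+\tau\|u\| .
\]
The first term of \eqref{eq:norm} gives $\|\chi_x\|_\infty\lesssim\nu$. So the bad documents contribute only $\lesssim\eb\nu(1+\nu_*)\|u\|\lesssim\tau\|u\|$ to this inner product. Removing them and applying \eqref{e3} and \eqref{e1}, we obtain
\begin{equation}\label{eq:pop}
|x^\top R'u|\lesssim\big(\sqrt{\eb}\,\|x\|_R+\tau\big)\|u\|+\alpha\|u\|_R\qquad\text{for all }u\in\R^K.
\end{equation}

We pass from $x$ to an element of $\cV$. Let $r=\one^\top x=\rho_i-\sum_jc_j\rho_j$. Taking $u=a$ in \eqref{eq:pop} gives
\begin{equation}\label{eq:r}
|r|\lesssim\sqrt{\eb}\,\|x\|_R+\alpha+\tau,
\end{equation}
so $|r|\le1/4$ by \eqref{eq:small}. Every $j\in J$ has $1-\bb_{jk}\ge\sigma$, and therefore
\[
s:=\sum_jc_j\rho_j(1-\bb_{jk})\ge\sigma(\rho_i-r)\ge\sigma/4 .
\]
The coordinates of $x$ other than the $k$th are nonpositive and sum to $-s$. Hence $x=sv+re_k$ for some $v\in\cV$.

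We have $\|x\|_R\le s\|v\|_\Sigma+B|r|$. Insert this in \eqref{eq:r} and absorb the term in $|r|$, using \eqref{eq:small}. With $\alpha\sqrt{\eb}\lesssim\tau$, this yields
\[
|r|\lesssim s\sqrt{\eb}\,\|v\|_\Sigma+\alpha+\tau,\qquad
\sqrt{\eb}\,\|x\|_R\lesssim s\sqrt{\eb}\,\|v\|_\Sigma+\tau .
\]
Also $|e_k^\top R'u|\lesssim\|u\|_R\lesssim\|u\|$. So \eqref{eq:pop}, divided by $s\ge\sigma/4$, gives
\[
|v^\top\Sigma u|\lesssim\big(\sqrt{\eb}\,\|v\|_\Sigma+\tau/\sigma\big)\|u\|+(\alpha/\sigma)\|u\|_R .
\]
Replace $u$ by $u-(\one^\top u)a$. This leaves the left side unchanged, turns $\|u\|_R$ into $\|u\|_\Sigma$, and multiplies $\|u\|$ by at most $1+\sqrt K$. Squaring, we get
\[
(v^\top\Sigma u)^2\lesssim u^\top\Big(A(v)I+\frac\Sigma{\sigma^2n\lambda}\Big)u\qquad\text{for all }u\in\R^K .
\]
The supremum over $u$ of the ratio of the two sides is the quadratic form in \eqref{eq:Psi}. Hence $\Psi(n,\ell)\lesssim1$, which contradicts $\Psi(n,\ell)\ge B^C$ for large $C$.
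\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Consider a round as in Lemma~\ref{lem:filter}, and apply Lemma~\ref{lem:dist}. If $i$ is novel, the complement of $\Far(i)$ is exactly the set of novel words of its topic, and $\dist(i,\Far(i))>7\Theta$. If $i$ is not novel, every novel word $j$ has $\dist(j,\{i\})>7\Theta$. Then $\Far(i)$ contains all novel words, and $\dist(i,\Far(i))\le5\Theta$. So the round returns the correct answer.

Given the corpus, the rounds are independent and each is correct with probability at least $0.8$. By Hoeffding's inequality, a strict majority is correct except with probability $\delta/2$. Lemma~\ref{lem:conc} accounts for the other $\delta/2$.
\end{proof}

\section{Discussion}\label{sec:disc}

The simplicial constant $\gamma$ determines both the sample complexity and the tolerable corruption when documents have bounded length. For long documents other features of $R'$ enter. For example, suppose all nonzero eigenvalues of $\Sigma$ equal $\mu$, as they do for a symmetric Dirichlet prior. Then, whatever the rank,
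\[
\frac1{\Psi(n,1)}=\frac{\eb}\mu+\frac1{\sigma^2\gamma^2}\Big(\frac{\mu+1/\lambda_*}{n\lambda}+\frac{\eb^{\,2}}{\Lambda^2}\Big).
\]
Sufficiently long documents thus tolerate a corrupted fraction of order $\mu$, however small $\gamma>0$ is.

Theorem~\ref{thm:nec} fails without Condition~\ref{cond:int}. Take $K=N=2$, $a=(\frac12,\frac12)$, $R'=2I$, $\eta_*=\eta$ and $\epsilon=0$. The document $(i,j)$ has probability $2p_ip_j\bb_i\bb_j^\top$. This is zero if $i$ and $j$ are novel for different topics, and at least $2\sigma\eta^2$ otherwise. After $\log(W^2/\delta)/(2\sigma\eta^2)$ documents, the unseen pairs therefore reveal the novel words with probability $1-\delta$. Yet $\Psi\to0$ at this sample size as $\sigma\to0$. Finding the sharp criterion for such boundary moments remains open.

Several other gaps remain. We have not optimized the powers of $B$, so the theorems are not sharp when the number of topics grows. For unbounded $N$, we do not know whether the factor $\ell^2$ in Proposition~\ref{prop}(ii) can be removed. Like the necessity result of \cite{source}, ours concerns the worst topic matrix; it also chooses the worst prior with the given moments. Particular models may be easier. Finally, Algorithm~\ref{alg} is polynomial but slower than the random projection method of \cite{source}, and it would be useful to attain the same robustness in nearly linear time.

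\end{document}
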